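\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent{\textbf{Proof }}}{\hfill$\Box$\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Two players who move at distinct spacetime points can approximate every correlated equilibrium without a mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlated equilibria can be fairer and more profitable than Nash equilibria, and they are easy to compute. To play one, however, the players need a trusted mediator who advises each of them in private.

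For two players, Dodis, Halevi and Rabin replaced the mediator by a protocol that is secure against computationally bounded players. Kerenidis and Zhang removed the computational assumption using quantum communication, but they made the advice public and added a stage in which either player can cancel the payoffs. Can the mediator be removed unconditionally, while leaving the game as it is?

We show that special relativity suffices, if each player can post agents at a few separated sites. Whenever the two moves are made at distinct points of spacetime, every correlated equilibrium of a finite two-player game is within $\eps$ of the outcome of an $\eps$-Nash equilibrium with no mediator. The protocol is classical, has cost polynomial in the size of the game and $1/\eps$, and uses no punishments. It is secure against unbounded players whose agents share entanglement. The condition is sharp: if the two points coincide, the statement fails even with quantum messages.

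More generally, if the moves are spacelike separated and private types are learned early enough, we emulate every finite mediator with private inputs, up to one extra option: a cheater may block the opponent's advice before seeing his own. We prove that this option cannot be removed in general.

The main tool is a new analysis of the standard relativistic commitment over a large field. When parts of a committed string are opened in one round of challenges, entangled agents do at most $\eps$ better than agents bound to a fixed string.
\end{abstract}

\section{Introduction}

The usual prediction for a strategic game is a Nash equilibrium, in which the players randomize independently and nobody gains by deviating alone. Such an equilibrium is hard to find, even for two players \cite{CDT09}, and its payoffs can be poor. Aumann's correlated equilibrium \cite{Aum74} does better on both counts. A mediator draws a pair of moves from a public distribution and tells each player only her own move. The distribution is an equilibrium if both players want to obey, and the best one can be found by linear programming.

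As an example, take the game of Chicken, in which each of two rivals either yields or pushes.
\begin{center}
\begin{tabular}{|r|c|c|}
\hline
 & Yield & Push\\ \hline
Yield & (6,6) & (2,7)\\ \hline
Push & (7,2) & (0,0)\\ \hline
\end{tabular}
\end{center}
The Nash equilibria pay $(7,2)$, $(2,7)$ and $(14/3,14/3)$. A mediator who draws uniformly from the three outcomes other than (Push, Push) gives each player $5$, which no public lottery over Nash equilibria can do. Here the privacy of the advice is essential. A player who is told to yield would push if she knew that her rival had been told to yield too.

Can the players do without the mediator? With four or more players, private conversation is enough \cite{Bar92,For90}. With two, conversation before the game gives only lotteries over Nash equilibria (see \cite{AH03}). Dodis, Halevi and Rabin \cite{DHR00} obtained every correlated equilibrium for computationally bounded players, assuming oblivious transfer. Izmalkov, Lepinski and Micali \cite{ILM05} used trusted envelopes and a ballot box instead.

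Kerenidis and Zhang \cite{KZ11} asked for a solution with neither trust nor hardness assumptions. Their players sample a pair of moves using Mochon's quantum weak coin flipping \cite{Moc07}, and both learn the whole pair. Obedience is then enforced by a new final stage, in which either player may reject and reduce both payoffs to zero. This stage changes the game, and it is strong enough to enforce distributions that are not equilibria at all.

We answer their question for the unchanged game. The resource we use is that signals do not travel faster than light. As is customary in relativistic cryptography \cite{Ken99}, each player may post agents at several sites.

\begin{Thm}
Suppose that the players can post agents in Minkowski space and that their moves are made at distinct points. For every correlated equilibrium $p$ of a finite two-player game and every $\eps>0$, there is a classical protocol whose honest execution is an $\eps$-Nash equilibrium, against arbitrary quantum deviations, and whose outcome is within $\eps$ of $p$.
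\end{Thm}

This may look impossible at first. A mediator can hand out oblivious transfer correlations, and secure two-party computation is ruled out in quantum theory \cite{Lo97}, with or without relativity \cite{Col07,LdR21}. These results, however, concern secrets that must be kept forever. In a game, Bob's advice has to be hidden from Alice only at the place and time of her move. It does no harm if she can learn it afterwards.

The protocol uses four sites. At one of them, Bob's agent hands Alice a random number as she is about to move, and she derives her advice from it. The other three lie in the past of Bob's move but not of Alice's. There Bob's agents question three of Alice's agents, and Bob computes his advice from the answers. We have to ensure that the answers reveal nothing else, that they are correct, and that Alice's agents cannot spoil the run only when they dislike the result. We call this primitive a \emph{Remote Lookup}.

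We prove two further results. Theorem~\ref{thm:types} treats mediators that receive private reports, that is, general two-party computation. For spacelike separated moves and early enough types, seven sites emulate any finite mediator, except that a cheater may block the opponent's advice before he sees his own. This gives, among others, all mediated equilibria of sender--receiver games and all belief-invariant equilibria, up to $\eps$. Theorem~\ref{thm:limits} shows that neither the distinctness of the points in Theorem~1 nor the option to block can be dropped. It also shows that quantum communication before the game, without the rejection stage of \cite{KZ11}, cannot reach all correlated equilibrium payoffs.

Let us compare our tools with earlier ones. Cryptography from separated agents began with Ben-Or, Goldwasser, Kilian and Wigderson \cite{BGKW88}, who obtained commitment and oblivious transfer between a verifier and two isolated classical provers. Kent \cite{Ken99} enforced the isolation by relativity. Relativistic protocols are also known for particular tasks such as variable-bias coin tossing \cite{CK06}, and Pital\'ua-Garc\'ia \cite{PG16} introduced a quantum oblivious transfer whose guarantees refer to regions of spacetime. The finite-field commitment that we use is standard \cite{CSST11,LKB15}. Chailloux and Leverrier \cite{CL17} proved a two-challenge zero-knowledge protocol based on it sound against entangled provers, by measuring a prover twice in a row, an idea related to Unruh's rewinding \cite{Unr12}.

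An equilibrium needs more than soundness. A cheater who shifts a probability from $1/3$ to $0.4$ has already gained, so we need the \emph{value} of the ideal commitment to be preserved, for any payoff and any number of challenges. Claim~\ref{cl:commit} proves this. It considers many consecutive measurements and applies inclusion--exclusion over the strings they could reveal.

Some remarks on the scope of the results are needed. First, the actions and payoffs of the game are untouched, and Theorem~1 uses no threat of the kind found in \cite{DHR00,KZ11}. If the lookup fails, Bob simply draws a move from his marginal distribution.

Second, the cost is polynomial in the size of the game and $1/\eps$, whereas weak coin flipping with bias $\eps$ needs $\exp(\Omega(1/\sqrt\eps))$ rounds \cite{Mil20}. Our polynomial is large, and we make no claim of practicality.

Third, our model is stronger than that of \cite{KZ11}, which has no separated agents and no simultaneous messages. Relativity serves only to keep agents from communicating, so isolated rooms would do as well. Cheaters are assumed to obey quantum theory.

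Fourth, the security we prove is stand-alone and concerns what the players output at their moves. The equilibria are approximate Nash equilibria, and we do not claim sequential rationality.

\section{Preliminaries}

\subsection{Game Theory}

Alice and Bob have finite sets of actions $S_A,S_B$ and finite sets of types $T_A,T_B$, all of size at most $n$. The types $(s,t)$ are drawn from a common prior and each player learns her own. Each then chooses an action without observing the other's. Payoffs depend on both types and both actions and lie in $[0,1]$. A game has \emph{complete information} if each player has only one type. The distance between distributions is total variation distance, and $0<\eps<1$ throughout.

\begin{Def}
A \emph{mediator} is a family of distributions $\pi(\cdot\,|s,t)$ on $S_A\times S_B$. Each player reports a type, the mediator draws $(a,b)$ accordingly, and he tells $a$ to Alice and $b$ to Bob. A \emph{mediated strategy} is a random choice of a report and of a map from advice to outputs. We call $\pi$ a \emph{communication equilibrium} {\em\cite{For86}} if reporting truthfully and obeying is a Nash equilibrium. With complete information, $\pi$ is a single distribution and is called a \emph{correlated equilibrium}.
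\end{Def}

We will also use a slightly weaker mediator.

\begin{Def}
In a mediator \emph{with interruption}, a player may attach to his report a request that the opponent receive $\bot$ in place of her advice. He still receives his own advice. A communication equilibrium is \emph{interruption-proof} if each player has a mixed action, depending on her type, to be played on $\bot$, such that truthful and obedient play without interrupting remains a Nash equilibrium.
\end{Def}

Note that the decision to interrupt is taken before any advice is seen.

\subsection{Cryptography}\label{sec:model}

We work in Minkowski space with at least one dimension of space. The \emph{past} of a point $P$ is the closed set of points from which a signal can reach $P$. Two points are \emph{spacelike} if neither is in the past of the other. Alice must move at a given point $P_A$ and Bob at a given point $P_B$.

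A protocol specifies finitely many \emph{meetings}. A meeting is a point at which an agent of each player is present and the two exchange a prescribed finite sequence of messages. A missing message is read as a default one. A \emph{strategy} is any finite acyclic network of finite-dimensional quantum operations. Each operation is located at a point, and each wire runs to a point from its past. A player's wires are private, and the two networks touch only at the meetings. In particular, the players share nothing at the start, although the agents of one player may share any state. A strategy ends with a classical output at the player's move point.

In the \emph{extended game}, the players choose such strategies and their outputs are played in the original game. A pair of strategies is an \emph{$\eps$-Nash equilibrium} if neither player can gain more than $\eps$ by using any other strategy.

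In our protocols the meetings are pairwise spacelike, so strategies have a simple form. The operations that have no meeting in their past prepare a state that is independent of the opponent. Any other operation that influences a meeting is located at that meeting. Hence \emph{a cheater acts on a separate tensor factor of a fixed state at each meeting, and his output is a measurement that does not involve the factors of meetings outside the past of his move.} Being spacelike is an open condition, so these meetings can be thickened to small regions.

\begin{Def}\label{def:emulate}
A protocol \emph{$\eps$-emulates} a mediator $\pi$ (with or without interruption) if the following hold.
\begin{enumerate}
\item For all types $(s,t)$, the outputs of honest players are within $\eps$ of $\pi(\cdot\,|s,t)$.
\item For every strategy of Bob with a finite output set, there is a mediated strategy (with or without interruption) such that, for every type of an honest Alice, the joint distribution of her output and his is the same in the two settings up to distance $\eps$. The same holds with the players exchanged.
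\end{enumerate}
\end{Def}

To prove condition 2, it is enough to compare payoffs. Suppose that, for every distribution of Alice's type and every $[0,1]$-valued function of her type and the two outputs, the given strategy earns at most $\eps$ more than the best mediated strategy. Consider the finite zero-sum game in which one side picks a deterministic mediated strategy, the other picks a type and an event, and the stake is the real probability of the event minus its mediated probability. Its value is at most $\eps$, so the minimax theorem gives condition 2.

We now define our primitive. Let $F:X\times Y\to Z$ be a function on finite sets, and put $F(\bot,y)=\bot$.

\begin{Def}\label{def:lookup}
An \emph{$\eps$-Remote Lookup} for $F$ is a classical protocol at three pairwise spacelike meetings, between a sender with input $x\in X$ and a receiver with input $y\in Y$. At each meeting the receiver asks one question and the sender answers. From the three transcripts the receiver computes $z\in Z\cup\{\bot\}$. We require:
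\begin{enumerate}
\item \emph{Correctness.} If both are honest, then $z=F(x,y)$.
\item \emph{Privacy.} Every triple of questions determines some $y\in Y$ such that the joint distribution of the honest answers depends on $x$ only through $F(x,y)$.
\item \emph{Soundness.} Let an honest receiver have input $y(e)$, where $e$ is a finite random variable. Let the sender's three agents share any state, independent of $e$, with each other and with a fourth system $\cH$. Let $\rho_{e,z}$ be the unnormalized state of $\cH$, given $e$, when the output is $z$. Then for all operators $0\le G_{e,z}\le I$ on $\cH$,
\[
\av_e\sum_z\tr(G_{e,z}\,\rho_{e,z})\ \le\ \max_{x\in X\cup\{\bot\}}\big\|\av_e\,G_{e,F(x,y(e))}\big\|+\eps .
\]
\end{enumerate}
\end{Def}

In our applications $e$ is all the randomness of the honest player outside the lookup, including her type. The system $\cH$ holds everything that the cheater uses at other meetings and at his move, and $G_{e,z}$ is the operator that gives his expected payoff. Soundness then says the following. \emph{At a cost of $\eps$ in payoff, we may assume that a cheating sender supplies a fixed $x\in X\cup\{\bot\}$, and that his other agents act as before from some initial state.} This use requires the three meetings to lie outside the past of the sender's move.

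\begin{Prop}\label{prop:lookup}
For every $F$ and $\eps$ there is an $\eps$-Remote Lookup whose communication and running time are polynomial in $|X|,|Y|,|Z|$ and $1/\eps$.
\end{Prop}

We prove this in Section~\ref{sec:lookup}.

\section{The extended game}

We start with complete information. Let $P_A\ne P_B$. Exchanging the names of the players if necessary, we may assume that $P_B$ is not in the past of $P_A$.

We first place the meetings. There is a point interior to the past of $P_B$, outside the past of $P_A$, and at a spatial position different from that of $P_A$. Move back in time from it. Just before we enter the past of $P_A$, we are spacelike to $P_A$. So the past of $P_B$ contains a nonempty open set of points spacelike to $P_A$. We choose three pairwise spacelike meetings in this set, and hold a fourth at $P_A$, before Alice's move.

Let $p$ be a distribution on $S_A\times S_B$ and let $K$ be the least prime with $K\ge 4n/\eps$. By rounding the marginal of $a$ and the conditional distributions of $b$, we get functions $f:\F_K\to S_A$ and $g:S_A\times\F_K\to S_B$ with the following property. For uniform $\omega,j\in\F_K$, the distribution $p'$ of $\big(f(\omega),\,g(f(\omega),j)\big)$ is within $2n/K\le\eps/2$ of $p$.

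\begin{center}
\fbox{\begin{minipage}{6.0in}
{\bf Honest play in the extended game}
\begin{enumerate}
\item \textbf{Preparation.} Alice's agents share a uniform $x=(\alpha_1,\alpha_2,\alpha_3)\in\F_K^3$ with $\alpha_1\neq0$. Bob's agents share a uniform $y=(\gamma,j)\in\F_K^2$.
\item \textbf{Meetings.} At $P_A$, Bob's agent hands over $\gamma$. At the other three meetings the players run an $(\eps/2)$-Remote Lookup, with Alice as sender, for
\[
F(x,y)=g\big(f(\alpha_1\gamma+\alpha_2),\ j+\alpha_3\big).
\]
\item \textbf{Moves.} Alice plays $f(\alpha_1\gamma+\alpha_2)$. Bob plays the result of the lookup. If it is $\bot$, he plays a fresh sample from his marginal of $p'$.
\end{enumerate}
\end{minipage}}
\end{center}

Here is the precise form of the main theorem.

\setcounter{Thm}{0}
\begin{Thm}\label{thm:main}
Let $P_A\neq P_B$. For every distribution $p$ on $S_A\times S_B$ and every $\eps$, the protocol above $\eps$-emulates $p$ without interruption. It is classical, has four meetings, and has cost $\mathrm{poly}(n,1/\eps)$. If $p$ is a correlated equilibrium, honest play is a $2\eps$-Nash equilibrium of the extended game, with outcome within $\eps$ of $p$.
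\end{Thm}

\begin{proof}
It suffices to show that the protocol $(\eps/2)$-emulates $p'$. Honest play has outcome exactly $p'$.

Suppose that Alice cheats. The lookup takes place outside the past of $P_A$. By soundness, at a cost of $\eps/2$ in payoff, she supplies a fixed $x$ or $\bot$, and her output is a randomized function of $\gamma$. For a fixed $x$, the value $\omega=\alpha_1\gamma+\alpha_2$ is uniform and determines $\gamma$, and $j+\alpha_3$ is uniform and independent of it. Put $a=f(\omega)$. Then $(a,b)$ has distribution $p'$, and $\gamma$ is independent of $b$ given $a$. So her output can be produced from the advice $a$ alone. For $\bot$, her output is independent of Bob's move, as it is for a mediated player who ignores her advice.

Suppose that Bob cheats. He hands over some $\gamma'$ at $P_A$, and his three questions determine an input $(\gamma,j)$. The four meetings are pairwise spacelike, so these messages are independent of $x$, and we condition on them. By privacy, the answers he gets can be generated from
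\[
b=g\big(f(\alpha_1\gamma+\alpha_2),\ j+\alpha_3\big).
\]
Alice plays $a=f(\alpha_1\gamma'+\alpha_2)$. If $\gamma=\gamma'$, then $(a,b)$ has distribution $p'$. Otherwise $(\alpha_1\gamma+\alpha_2,\ \alpha_1\gamma'+\alpha_2)$ is a uniform pair of distinct elements, which is within $1/K\le\eps/2$ of an independent pair. In this case a mediated player can ignore his advice and draw $b$ himself.

Finally, let $p$ be a correlated equilibrium. A deviation earns at most $\eps$ more than a mediated strategy, which earns at most the payoff of $p$. Honest play earns at least the payoff of $p$ minus $\eps$.
\end{proof}

The emulation does not depend on the payoffs, so it also protects a player against a spiteful opponent.

\begin{Cor}
In the protocol of Theorem~\ref{thm:main}, an honest player's payoff against any strategy is at least her worst payoff, when obeying the mediator, against a mediated strategy, minus $\eps$.
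\end{Cor}

\subsection{Games with private information}

Now let $P_A$ and $P_B$ be spacelike. Choose a frame and units in which light has speed $1$ and both moves occur at time $2$, at positions $-1$ and $1$ on a line. We hold seven meetings on this line at time $0$:
\[
\underbrace{-2.5,\ -2,\ -1.5}_{\text{Alice's lookup}}\qquad\underbrace{0}_{\text{middle}}\qquad\underbrace{1.5,\ 2,\ 2.5}_{\text{Bob's lookup}}.
\]
The middle meeting is in the past of both moves. Each player's lookup is in the past of her own move only. We say that the types are \emph{learned early} if each player learns her type at a point in the past of all seven meetings.

The plan is to run one lookup in each direction. The new difficulty is that a player could use one type to obtain his own advice and another to determine the opponent's. The middle meeting prevents this. There he is given the key to his own advice, and the key fits only the input that the opponent is going to check. This is a form of conditional disclosure of secrets \cite{GIKM00}, and we detect false keys by an algebraic check in the style of \cite{CDF08}.

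Let $K=\lceil 2n^2/\eps\rceil$. Choose functions $f_A,f_B$ such that, for all $(s,t)$ and uniform $\omega\in\Z_K$, the distribution $\pi'(\cdot\,|s,t)$ of $(f_A(s,t,\omega),f_B(s,t,\omega))$ is within $\eps/2$ of $\pi(\cdot\,|s,t)$. Let $q$ be the least prime with $q\ge\max(nK,16/\eps)$. We regard actions as elements of $\F_q$, and we fix an injective encoding $[s,\omega]\in\F_q$ of pairs. A \emph{ticket} for $(s,\omega)$ is a polynomial over $\F_q$ of the form
\[
\xi(\lambda)=\nu_0+\nu_1\lambda+\nu_2\lambda^2+[s,\omega]\,\lambda^3 .
\]
Two different tickets agree at no more than three points. If $\nu_0,\nu_1,\nu_2$ are uniform, any three values of a ticket are distributed like those of a uniform polynomial of degree at most two, whatever $(s,\omega)$ is.

\begin{center}
\fbox{\begin{minipage}{6.0in}
{\bf Honest play with private types} (Alice's part; Bob's is symmetric)
\begin{enumerate}
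\item \textbf{Preparation.} Alice has type $s$. She picks uniformly $\omega_A\in\Z_K$, a ticket $\xi_A$ for $(s,\omega_A)$, elements $\lambda_A,\mu_A\in\F_q$, and an affine map $\kappa_A:\F_q\to\F_q^2$.
\item \textbf{Alice's lookup.} She is the receiver, with input $(\xi_A,\lambda_A,\mu_A)$. Bob is the sender, with input $(\xi_B,\lambda_B,\kappa_B)$. They run an $(\eps/4)$-Remote Lookup for the function with value
\[
\Big(\xi_B(\lambda_A),\ \ (a,\mu_Aa)+\kappa_B\big(\xi_A(\lambda_B)\big)\Big),\qquad a=f_A(s,t,\omega_A+\omega_B),
\]
where $s,t,\omega_A,\omega_B$ are read from the tickets.
\item \textbf{Middle meeting.} Alice sends $\lambda_A$, Bob replies with $\tau_B=\xi_B(\lambda_A)$, and Alice returns $k_A=\kappa_A(\tau_B)$. The symmetric exchange follows, in which Alice receives $k_B$.
\item \textbf{Move.} Alice outputs $a$ if her lookup returned $\big(\tau_B,\ (a,\mu_Aa)+k_B\big)$ for some action $a$. Otherwise she outputs $\bot$.
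\end{enumerate}
\end{minipage}}
\end{center}

\begin{Thm}\label{thm:types}
Let $P_A$ and $P_B$ be spacelike and let the types be learned early. For every mediator $\pi$ and every $\eps$, the protocol above $\eps$-emulates $\pi$ with interruption. It is classical, has seven meetings, and has cost $\mathrm{poly}(n,1/\eps)$.
\end{Thm}

\begin{proof}
We show that it $(\eps/2)$-emulates $\pi'$. Honest play gives exactly $\pi'$. Let Bob cheat. The argument does not use the order of the two exchanges at the middle meeting, so it applies to Alice as well.

By soundness, at a cost of $\eps/4$ in payoff, his input to Alice's lookup is a fixed $x=(\xi',\lambda',\kappa')$ or $x=\bot$. His questions in his own lookup are asked spacelike to all other meetings, so we may treat them as asked first. They are then independent of Alice's type and coins, and we condition on them. They determine an input $(\xi'',\lambda'',\mu'')$. Let $\xi'$ and $\xi''$ be tickets for $(t',\omega')$ and $(t'',\omega'')$. By privacy, his answers can be generated from
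\begin{equation}\label{eq:view}
\Big(\xi_A(\lambda''),\ \ (b,\mu''b)+\kappa_A\big(\xi''(\lambda_A)\big)\Big),\qquad b=f_B(s,t'',\omega_A+\omega'').
\end{equation}
At the middle meeting he sends some $\tau_B$, asks for $\xi_A(\lambda)$ at some $\lambda$, and sends some $k_B$. When $x\ne\bot$, put $\Delta=\kappa'(\xi_A(\lambda'))-k_B$. Define the events
\[
\mathsf{Good}:\ x\neq\bot,\ \ \tau_B=\xi'(\lambda_A),\ \ \Delta=0;
\qquad\qquad
\mathsf{Read}:\ \tau_B=\xi''(\lambda_A).
\]
We make four observations.
\begin{enumerate}
\item On $\mathsf{Good}$, Alice outputs $f_A(s,t',\omega_A+\omega')$. Otherwise she outputs $\bot$, unless $\Delta=(\Delta_1,\Delta_2)$ is nonzero and $\Delta_2=\mu_A\Delta_1$. Since $\Delta$ is independent of $\mu_A$, this exception has probability at most $1/q$.
\item If both $\mathsf{Good}$ and $\mathsf{Read}$ hold, then $\xi'(\lambda_A)=\xi''(\lambda_A)$. When $\xi'\ne\xi''$, this has probability at most $3/q$.
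\item If $\mathsf{Read}$ fails, the second component of (\ref{eq:view}) is uniform and independent of the rest of the experiment. Indeed, the values of $\kappa_A$ at two distinct points are independent, and both points are chosen independently of $\kappa_A$.
\item The points $\lambda,\lambda',\lambda''$ are independent of $\xi_A$. So the middle exchange, the value $\xi_A(\lambda'')$ and the two events are jointly independent of $(s,\omega_A)$. They can be generated by using a uniform polynomial of degree at most two in place of $\xi_A$.
\end{enumerate}
The mediated Bob first generates the data of observation 4 by himself. He interrupts exactly when $\mathsf{Good}$ fails. If $\mathsf{Read}$ holds, he reports $t''$ and builds (\ref{eq:view}) from his advice $b$ and from $k_A$. If not, he reports $t'$ (any type if $x=\bot$) and uses a uniform second component. He then computes his output as the cheater would. Since $\omega_A$ is uniform, this reproduces the experiment outside the exceptions in observations 1 and 2. Their total probability is at most $4/q\le\eps/4$.
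\end{proof}

A mediator is \emph{belief-invariant} if the distribution of each player's advice does not depend on the other's report. This class contains all equilibria based on shared randomness or shared entanglement \cite{AFR16}. In a \emph{sender--receiver game}, Alice has only one action and Bob has only one type.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:types}, every interruption-proof communication equilibrium is within $\eps$ of the outcome of a $2\eps$-Nash equilibrium of the extended game. This includes:
\begin{enumerate}
\item every belief-invariant communication equilibrium;
\item every communication equilibrium of a sender--receiver game;
\item every communication equilibrium of a game in which each player has an action that gives the opponent payoff $0$.
\end{enumerate}
\end{Cor}

\begin{proof}
The first statement follows as in Theorem~\ref{thm:main}. In case 1, a player who gets $\bot$ samples from the marginal of her advice given her type. The interrupting player's advice is then independent of the opponent's type and action, so he could do as well by ignoring the mediator. In case 2, Bob's interruption has no effect, and on $\bot$ Bob samples the advice that a fixed report of Alice would produce. In case 3, a player who gets $\bot$ plays the action in question.
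\end{proof}

\section{The Remote Lookup procedure}\label{sec:lookup}

We first fix some notation. Identify $X$ and $Z$ with cyclic groups. By duplicating inputs, assume that $Y=\F_K$ for a prime $K$. Let $N=\lceil3/\eps\rceil$, and let $d$ be the least integer with $|X|K^{1-d/2}\le\eps/3$. Put $V=\F_K^d\times\F_K$, so that $|V|\le K^4(3|X|/\eps)^2$, and define $h:V\times V\to Y$ by
\[
h\big((u,u_0),(u',u_0')\big)=u\cdot u'+u_0+u_0' .
\]
The receiver will split $y$ as $h(v,v')$ and show $v$ and $v'$ to different agents. The inner product is a two-source extractor \cite{CG88}, and this encoding is known from leakage-resilient storage \cite{DDV10}. Here it keeps the agents from making a failure depend on $y$.

A \emph{block} consists of two arrays over $Z$: a pad $R$ indexed by $V\times V$, and a table $E$ indexed by $X\times V\times V$. It is \emph{well formed with shift} $\sigma\in X$ if
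\[
E[\delta,v,v']=F\big(\sigma+\delta,\ h(v,v')\big)+R[v,v']\qquad\text{for all }\delta,v,v'.
\]
A list of $N$ blocks is a string $w\in Z^L$, where $L=N(|X|+1)|V|^2$. We regard $Z$ as a subset of a field $\F_Q$, whose size is chosen below. The sender's three agents are called the committer and the two openers.

\begin{center}
\fbox{\begin{minipage}{6.0in}
{\bf Remote Lookup protocol}

\medskip
{\bf Input}: the sender has $x\in X$ and the receiver has $y\in Y$.
\begin{enumerate}
\item \textbf{Preparation.} The sender's agents share a string $w$ of $N$ well formed blocks $(R_i,E_i)$, with independent uniform pads $R_i$ and shifts $\sigma_i$. They also share uniform keys $r\in\F_Q^L$. The receiver's agents share a uniform $\beta\in\F_Q$, a uniform $c\in\{1,\dots,N\}$, and a uniform pair $(v,v')$ with $h(v,v')=y$.
\item \textbf{Committer.} He is given $\beta$ and answers $C=r+\beta w\in\F_Q^L$.

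Below, to \emph{open} a position $\ell$ means to send $(w_\ell,r_\ell)$.
\item \textbf{First opener.} He is given $(c,v)$. He opens all blocks other than $c$. He announces $\delta=x-\sigma_c$ and opens the row $E_c[\delta,v,\cdot\,]$.
\item \textbf{Second opener.} He is given $v'$ and opens the column $R_i[\,\cdot,v']$ for every $i$.
\item \textbf{Output.} The receiver checks that every required opening is present and satisfies $C_\ell=r_\ell+\beta w_\ell$, and that the blocks opened in full are well formed. If so, she outputs $E_c[\delta,v,v']-R_c[v,v']$. Otherwise she outputs $\bot$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Analysis}
Correctness is immediate. For privacy, fix any questions $\beta$, $(c,v)$ and $v'$, and let $y=h(v,v')$. The vector $C$ is uniform and independent of the blocks and shifts, and the opened keys are determined by $C$ and the opened values. The blocks other than $c$ do not depend on $x$. The offset $\delta$ and the column $R_c[\,\cdot,v']$ are uniform and independent. Each entry $E_c[\delta,v,v'']$ with $v''\ne v'$ is masked by its own unopened pad entry. The one remaining value is $F(x,y)+R_c[v,v']$. So the answers depend on $x$ only through $F(x,y)$.

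For soundness we need a general fact about the commitment. Consider the following experiment. The committer is given a uniform $\beta$ and answers some $C$. A finite random variable $\theta$, independent of $\beta$, determines a question for each opener. Each question admits at most $M$ \emph{statements}, where a statement assigns values in $Z$ to some of the $L$ positions. An opener answers with a statement and one key for each of its positions. His \emph{result} is the statement if it is admitted and all keys are valid for $(\beta,C)$, and is $\bot$ otherwise. The three agents act on separate tensor factors and share a state with a fourth system $\cH$. The payoff for results $m_1,m_2$ is given by a fixed operator $0\le G_{\theta,m_1,m_2}\le I$ on $\cH$. Let $\val$ be the expected payoff of some strategy.

In the \emph{ideal} experiment there is no committer and there are no keys. A string $w\in Z^L$ is fixed in advance, and each opener may only give $\bot$ or an admitted statement that agrees with $w$. The openers are still separated, and may still share any state with each other and with $\cH$. Let $\val^*$ be the supremum of the payoff over all strings and strategies.

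\begin{Claim}\label{cl:commit}
For every integer $k\ge1$,
\[
\val\ \le\ (2|Z|)^{L/k}\,\val^*+2(M+1)^2\,Q^{-1/(2k)} .
\]
\end{Claim}

We prove the claim in the next subsection. In our protocol $\theta=(e,c,v,v')$ and $M\le(|Z|+1)^L$. The positions in the first opener's statement determine $\delta$, so the receiver's output is a function of $\theta$ and the two results. Take $k=\lceil(12/\eps)L\ln(2|Z|)\rceil$, and let $Q$ be the least power of two above $(12((|Z|+1)^L+1)^2/\eps)^{2k}$. Then $\log Q$ is polynomial in the parameters of Proposition~\ref{prop:lookup}, and $\val\le\val^*+\eps/3$.

It remains to bound $\val^*$. Write $\overline G_x=\av_e\,G_{e,F(x,y(e))}$ for $x\in X\cup\{\bot\}$, and fix $w$. If a block other than $c$ is not well formed, the output is $\bot$, and the payoff given $c$ is at most $\|\overline G_\bot\|$. The event that $c$ is the only block that is not well formed has probability at most $1/N\le\eps/3$.

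So fix $c$, and suppose that all blocks are well formed, block $c$ with shift $\sigma$. Let $A^v_\delta$ be the measurement operator for the first opener to give the statement with offset $\delta$. Let $B^{v'}$ be the one for the second opener to give his statement. For fixed $e,v,v'$, the payoff operator is
\begin{equation}\label{eq:ideal}
I\otimes I\otimes G_{e,\bot}+\sum_{\delta\in X}A^v_\delta\otimes B^{v'}\otimes\big(G_{e,F(\sigma+\delta,\,y(e))}-G_{e,\bot}\big).
\end{equation}
Let $\Gamma$ be the $V\times V$ matrix of the distribution of $(v,v')$ given $y$, minus that of the uniform distribution. The function $h$ is balanced, so summing over the nontrivial additive characters $\chi$ of $\F_K$ gives
\[
\Gamma[v,v']=|V|^{-2}\sum_{\chi}\chi\big(h(v,v')-y\big).
\]
Each matrix $[\chi(h(v,v'))]$ is the tensor product of a Fourier matrix of norm $K^{d/2}$ and a rank one matrix of norm $K$. Hence $\|\Gamma\|\le K^{1-d/2}/|V|$. The expectation of each summand in (\ref{eq:ideal}) has the form $\langle\phi_v|\phi'_{v'}\rangle$, with vectors of norm at most $1$, and
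\[
\Big|\sum_{v,v'}\Gamma[v,v']\,\langle\phi_v|\phi'_{v'}\rangle\Big|\le|V|\,\|\Gamma\|\le K^{1-d/2}.
\]
Thus making $v$ and $v'$ uniform and independent of everything changes the payoff by at most $|X|K^{1-d/2}\le\eps/3$.

After this change, the average of (\ref{eq:ideal}) is $\sum_{x\in X\cup\{\bot\}}\Pi_x\otimes\overline G_x$, where
\[
\Pi_{\sigma+\delta}=\av_vA^v_\delta\otimes\av_{v'}B^{v'},\qquad \Pi_\bot=I-\sum_{x\in X}\Pi_x .
\]
These operators are positive and sum to $I$, so the payoff is at most $\max_x\|\overline G_x\|$. The three errors add up to $\eps$, which proves Proposition~\ref{prop:lookup}.

\subsection{Proof of Claim \ref{cl:commit}}

We may assume that the shared state is pure and the agents' measurements are projective. Let $\psi_{\beta,C}$ be the unnormalized state after the committer answers $C$ to $\beta$. For an operator $O$ that may depend on $(\beta,C)$, write
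\[
\langle O\rangle=\av_\beta\sum_C\langle\psi_{\beta,C}|O|\psi_{\beta,C}\rangle,\qquad\text{so that }\langle I\rangle=1 .
\]
Given $(\beta,C)$, a statement $m$ has exactly one list of valid keys. Let $W^i_{\theta,m}$ be the projector for opener $i$ to answer with $m$ and these keys, and let $W^i_{\theta,\bot}=I-\sum_mW^i_{\theta,m}$. Then $\val=\langle H\rangle$, where
\[
H=\av_\theta\sum_{m_1,m_2}W^1_{\theta,m_1}\otimes W^2_{\theta,m_2}\otimes G_{\theta,m_1,m_2}\ \ge\ 0
\]
and the sum includes $\bot$. By Jensen's inequality, $\val^k\le\langle H^k\rangle$.

Substitute the definition of $W^i_{\theta,\bot}$ into $H$ and collect terms. For each $\theta$ we get at most $(M+1)^2$ terms. In each of them, the factor of each opener is either $I$ or the projector of a statement. The factor on $\cH$ is one of
\[
G_{\theta,\bot,\bot},\quad G_{\theta,m_1,\bot}-G_{\theta,\bot,\bot},\quad G_{\theta,\bot,m_2}-G_{\theta,\bot,\bot},\quad G_{\theta,m_1,m_2}-G_{\theta,m_1,\bot}-G_{\theta,\bot,m_2}+G_{\theta,\bot,\bot},
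\]
and so has norm at most $2$. Therefore $H^k$ is an average, over $\theta_1,\dots,\theta_k$, of a sum of at most $(M+1)^{2k}$ products, which we call \emph{words}. The statements occurring in a word do not depend on $(\beta,C)$. Call a word \emph{inconsistent} if two of its statements give different values to some position, and \emph{consistent} otherwise. Write $H^k=H_{\rm con}+H_{\rm inc}$ accordingly.

\paragraph{Inconsistent words.}
Fix $\theta_1,\dots,\theta_k$ and an inconsistent word, and let $W$ be the product of its projectors. Imagine performing the corresponding measurements of the openers one after another. Then $\av_\beta\sum_C\|W\psi_{\beta,C}\|^2$ is the probability that they return the statements of the word, all with valid keys. In this event some position $\ell$ has openings $(z,r)$ and $(z',r')$ with $z\neq z'$ and $r+\beta z=C_\ell=r'+\beta z'$. So the outcomes reveal
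\[
\beta=(r-r')/(z'-z).
\]
But these measurements do not depend on $\beta$ and do not touch the committer's system, so their outcomes are independent of $\beta$. The event therefore has probability at most $1/Q$. By Cauchy--Schwarz, the word contributes at most $2^kQ^{-1/2}$ in absolute value. Hence
\[
|\langle H_{\rm inc}\rangle|\le\big(2(M+1)^2\big)^k\,Q^{-1/2}.
\]

\paragraph{Consistent words.}
Let $D\in(Z\cup\{*\})^L$. Say that $D$ \emph{contains} a statement if it has the stated value at each position of the statement. Obtain $H_D$ from $H$ by replacing $W^i_{\theta,m}$ with $0$ for every statement $m$ not contained in $D$, also inside $W^i_{\theta,\bot}$. For each $(\beta,C)$, this is the payoff operator of a strategy in the ideal experiment: the string is any completion of $D$, and each opener turns every other outcome of his measurement into $\bot$. The ideal experiment allows any shared state, so $\|H_D\|\le\val^*$.

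The expansion of $H_D^k$ consists of those words of $H^k$ whose statements are all contained in $D$. Give $D$ the weight
\[
\mu(D)=(1-|Z|)^{\#\{\ell\,:\,D_\ell=*\}} .
\]
An inconsistent word is contained in no $D$. For a consistent word, the weights of the strings $D$ that contain it sum to $1$. This is because each position mentioned in the word is forced, while each other position contributes a factor $|Z|+(1-|Z|)=1$. Therefore
\[
H_{\rm con}=\sum_D\mu(D)\,H_D^k,\qquad\text{and so}\qquad\|H_{\rm con}\|\le(2|Z|-1)^L\,(\val^*)^k .
\]

Together, the two bounds give
\[
\val^k\le(2|Z|)^L(\val^*)^k+\big(2(M+1)^2\big)^kQ^{-1/2}.
\]
Taking $k$-th roots and using $(a+b)^{1/k}\le a^{1/k}+b^{1/k}$ proves the claim. \hfill$\Box$

\section{The limits of the extended game}

We finally show that two of our restrictions are necessary. In this section messages may be quantum and meetings may be placed arbitrarily.

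\begin{Thm}\label{thm:limits}
\begin{enumerate}
\item[(a)] There are a game, a correlated equilibrium $p$ and a constant $\eps_0>0$ with the following property. If every meeting is in the past of both moves or of neither, then every $\eps_0$-Nash equilibrium of the extended game has total payoff at least $\eps_0$ below that of $p$.
\item[(b)] There is a mediator that no protocol $10^{-6}$-emulates without interruption, wherever the moves and the meetings are.
\end{enumerate}
\end{Thm}

The hypothesis of (a) always holds when $P_A=P_B$. It also holds for any conversation that ends before both moves, even one with simultaneous messages. The proof uses the purification argument of Mayers \cite{May97} and Lo and Chau \cite{LC97}. Deckelbaum \cite{Dec11} already showed that a shared pure state cannot reproduce every correlated equilibrium exactly. We need a robust bound, which we derive from Tsirelson's.

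\begin{Claim}\label{cl:pure}
Let Alice and Bob measure their halves of a pure state $\psi$ and obtain bits $(x,a)$ and $(y,b)$. Suppose that no measurement of Bob's half guesses $x$, and no measurement of Alice's half guesses $y$, with probability above $1/2+\eta$. Then $\pr[a\oplus b=xy]\le\cos^2(\pi/8)+20\sqrt\eta$.
\end{Claim}

\begin{proof}
We may take the measurements to be projective. Let $\Pi_x$ and $\Pi'_y$ be the projectors for $x$ and $y$, and let $A$ and $B$ be the observables $(-1)^a$ and $(-1)^b$. Let $\rho_x$ be Bob's part of $\Pi_x\psi$. The hypothesis says that $\|\rho_0-\rho_1\|_1\le2\eta$. Put $\zeta=\sqrt{2\eta}$. By Uhlmann's theorem and the Powers--St\o rmer inequality, there is a unitary $U$ on Alice's side with
\[
\|U\Pi_0\psi-\Pi_1\psi\|^2\le\|\sqrt{\rho_0}-\sqrt{\rho_1}\|_2^2\le\|\rho_0-\rho_1\|_1\le\zeta^2 .
\]
There is a similar unitary $U'$ on Bob's side. Let $\phi_{xy}=(\Pi_x\otimes\Pi'_y)\psi$ and $\phi=\phi_{00}$. Then $\|\phi_{xy}-(U^x\otimes U'^y)\phi\|\le2\zeta$ for all $x,y$. In particular $\|\phi\|^2\le1/4+4\zeta$. With $A_x=U^{-x}AU^x$ and $B_y=U'^{-y}BU'^y$, we get
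\[
2\pr[a\oplus b=xy]-1=\sum_{x,y}(-1)^{xy}\langle\phi_{xy}|A\otimes B|\phi_{xy}\rangle\le\sum_{x,y}(-1)^{xy}\langle\phi|A_x\otimes B_y|\phi\rangle+16\zeta .
\]
Tsirelson's bound \cite{Tsi80} states that $\|\sum_{x,y}(-1)^{xy}A_x\otimes B_y\|\le2\sqrt2$ for all $\pm1$-valued observables. So the right side is at most $1/\sqrt2+28\zeta$, and the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:limits} }
Let $\Omega$ be the intersection of the pasts of the two moves. Given two strategies, replace every operation in $\Omega$ by an isometry whose owner keeps the environment. The environments and the registers that leave $\Omega$ are then in a pure state $\psi$, of which each player owns one half. A player can make this change alone, without affecting the opponent inside $\Omega$. He can also carry his whole half to his move point, since $\Omega$ lies in its past.

(a) Alice chooses three bits $(x,a,\hat y)$ and Bob chooses $(y,b,\hat x)$. Let $\Lambda=10^6$. Before normalization, the payoffs are
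\[
\mathbf 1[a\oplus b=xy]\ \pm\ \Lambda\big(\mathbf 1[\hat y=y]-\mathbf 1[\hat x=x]\big),
\]
with $+$ for Alice and $-$ for Bob. Under $p$, the bits $x,y,a,\hat x,\hat y$ are uniform and independent, and $b=a\oplus xy$, as in a Popescu--Rohrlich box \cite{PR94}. The second term has mean zero under every mediated deviation, and the first is already maximal. So $p$ is a correlated equilibrium with total payoff $2$.

Take a $(1/2)$-Nash equilibrium of the extended game. No meeting outside $\Omega$ influences a move, so each move is a measurement of the player's half of $\psi$. Let $1/2+\eta_B$ be the best probability of guessing $x$ from Bob's half, and define $\eta_A$ likewise. Bob can use this guess as $\hat x$ and choose a fresh uniform $y$, which earns at least $\Lambda\eta_B$. Alice can earn $\Lambda\eta_A$ in the same way. The equilibrium payoffs sum to at most $2$, so $\Lambda(\eta_A+\eta_B)\le3$. By Claim~\ref{cl:pure}, $\pr[a\oplus b=xy]<0.9$, and the total payoff is below $1.8$. After normalization we may take $\eps_0=0.2/(2\Lambda+1)$.

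(b) Alice's type is $s=(x,a)\in\{0,1\}^2$. Bob's type is a bit $y$ together with a table $z\in\{0,1\}^4$ indexed by Alice's types. The mediator tells $z_s$ to Alice and $a\oplus xy$ to Bob. Suppose that some protocol $\eps$-emulates it without interruption, where $\eps=10^{-6}$.

Let Alice, of type $s$, follow the protocol in the past of $P_A$ and send fixed blank messages at all other meetings. Her output is unaffected, so it equals $z_s$ with probability at least $1-\eps$. The corresponding mediated strategy outputs $z_s$ with probability at least $1-2\eps$. For uniform $z$, a false report gives this output with probability at most $1/2$. So the strategy reports $s$ with probability at least $1-4\eps$. Hence Bob's output $b$ against this Alice equals $a\oplus xy$ with probability at least $1-5\eps$. Every message that influences $b$ and that he receives outside $\Omega$ is blank. He can therefore compute $b$ from his type and the registers with which he leaves $\Omega$.

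Now form $\psi$ from the honest strategies with uniform independent types, purified as well. Local measurements of $\psi$ give $(x,a)$ and $(y,b)$ with $\pr[a\oplus b=xy]\ge1-5\eps$. A mediated Alice learns nothing about $y$. A mediated Bob learns nothing about $x$, because $a$ is uniform. A cheater can bring his half of $\psi$ to his move, so by Definition~\ref{def:emulate} the hypothesis of Claim~\ref{cl:pure} holds with $\eta=\eps$. The claim gives $\pr[a\oplus b=xy]<0.9$, a contradiction. \hfill$\Box$

\end{document}
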